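# Online Zero-Sum Markov Games with Function Approximation from Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that never sees its opponent's actions cannot estimate the minimax Bellman operator. It can only refute candidate value functions. We determine which function classes are learnable in this setting when the only assumption is that the class contains the optimal action-value function, up to a known offset. Two parameters of the class give the answer: its sequential fat-shattering dimension $d_\varepsilon$ and a margin version $\rho_\varepsilon$ of its tropical rank. Sublinear regret is possible if and only if both are finite at every scale. The minimax regret is at most $O(\varepsilon T)+\widetilde O(\sqrt{\rho_\varepsilon(d_\varepsilon+1)T})$, and at least a constant times $\min\{\varepsilon T,\sqrt{\max\{\rho_\varepsilon-1,d_\varepsilon\}T}\}$. The upper bound needs no Bellman closure, coverage or resets, and does not depend on the numbers of states and actions. It gives $\widetilde O(m\sqrt T)$ regret for max-plus linear classes with $m$ basis functions, although ordinary linear classes are exponentially hard. For episodic max-plus models we also give a polynomial-time algorithm.

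## 1 Introduction

Learning against a hidden opponent is equivalent to learning a robust MDP whose ambiguity sets are unknown [1, 2]. In tabular games, square-root regret against the minimax value is now known [2, 3, 4]. Large games require a function class, and the most basic assumption is *realizability*: the class contains the optimal action-value function. In MDPs this suffices for state aggregation [5] and fails for linear functions [6]. This leaves the question of which classes can be learned from realizability alone.

Three difficulties arise. First, the opponent may play better or worse as it pleases, so Bellman residuals can be tested from one side only. Second, without closure, the backup of a wrong candidate has no structure. Third, a large state space never repeats a state. Evidence must then be pooled across states, and a candidate's errors can cancel.

Our method resembles an idea of Zhou and Wei [7]: fit a candidate-dependent dual object, freeze it for an epoch, and validate the resulting residual on fresh data. They use it for a known divergence ball. Here the ambiguity set is unknown, and the fitted object is one scalar shift per candidate. We fit all shifts jointly, so that the shifted candidates lie under a common envelope and a fixed share of them touches it at every point. The learner acts greedily for the envelope, and any shortfall in reward counts against that share. The share that can be guaranteed is governed by tropical rank.

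The paper makes three contributions.

- We prove a regret bound for every class of finite tropical rank and finite sequential fat-shattering dimension, with no condition on the dynamics (Theorem 1).
- We show that both parameters are necessary for every class. This characterizes learnability and determines the complexity up to a square (Theorem 2).
- We show that max-plus linear classes are learnable from realizability alone, in polynomial time in the episodic case (Corollary 3 and Theorem 4).

The upper bounds also hold for ordinary MDPs. The converse uses the hidden opponent, and we do not claim it for MDPs.

### 1.1 Related Work

**Hidden opponents.** Tian et al. [1] obtained $\widetilde O(K^{2/3})$ regret over $K$ episodes of a tabular game. Appel and Kosoy [2] reached $\widetilde O(\sqrt K)$ when the opponent sees the learner's action, and Sun and Wang [3] improved the dependence on the number of states. Liu et al. [4] proved $\widetilde O(H^{3/2}S\sqrt{AK})$ for simultaneous play. They also maintain value candidates paired with policies. The closest general result is the decision-estimation theory of [2], which describes power-law learnability given an estimation oracle. Its coefficient optimizes over models and policies, whereas our parameters depend on the value class alone.

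**Function approximation.** General results for games and robust MDPs use complexity measures that involve the dynamics, usually together with closure [7, 8, 9, 10]. Conditions on the class alone are known for deterministic systems [11] and for policy classes with a simulator [12]. Max-plus approximation comes from numerical control [13]. Table 1 compares the settings.

**Borrowed tools.** Tropical rank is due to Develin, Santos and Sturmfels [14], and Akian, Gaubert and Guterman [15] relate it to nonlinear eigenvalues. Lemma 6 is a rank-based analogue of the finite-dimensional balanced points of Chen, Li and Yannakakis [16]. Our predictors and their corrections follow [17, 18, 19]. Splitting a class until its predictor is locally realizable follows [20, 21], and the theorem of [21] on proper online learning has the same two-parameter form as ours. Betting on one-sided constraints appears in [2]. Importance weighting and the bandit lower-bound argument come from [22], and the doubling step in Theorem 4 is Winnow's [17].

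*Table 1: Settings of related guarantees.*

| Work | Opponent's actions | Approximation | Needed beyond realizability | Resets |
|---|---|---|---|---|
| [11] | no opponent | bounded eluder dimension | deterministic dynamics | yes |
| [5] | no opponent | aggregation | nothing | yes |
| [8, 9] | observed | general | dynamics-dependent complexity | yes |
| [7] | observed | general | closure, coverage, residual complexity | yes |
| [1, 3, 4] | hidden | tabular | nothing | yes |
| This paper | hidden | finite $\rho_\varepsilon$ and $d_\varepsilon$ | nothing | no |

## 2 Preliminaries

We consider a finite zero-sum Markov game played along one trajectory. In round $t$ the learner sees $s_t$ and picks $a_t$ from a finite set $\mathcal A(s_t)$. The opponent sees this choice and picks $o_t$. A reward $r_t\in[-2,2]$ and a state $s_{t+1}$ are then drawn from an unknown law depending on $(s_t,a_t,o_t)$. The learner observes $r_t$ and $s_{t+1}$, but not $o_t$. Throughout, $C$ denotes absolute constants.

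### 2.1 Value Functions and Bellman Equation

Let $\mathcal Z$ be a countable feature set and $\mathcal F\subseteq[0,1]^{\mathcal Z}$ a nonempty class. Each available action is shown to the learner with a feature $z(s,a)\in\mathcal Z$ and an offset $b(s,a)\in[0,1]$. The offset is any known part of the value, such as a baseline, and may be zero. For $p:\mathcal Z\to\mathbb R$, write

$$Q_p(s,a)=b(s,a)+p(z(s,a)),\qquad V_p(s)=\max_{a\in\mathcal A(s)}Q_p(s,a).$$

The game is *realizable* if some $f^\star\in\mathcal F$ and $g\in[-2,2]$ satisfy

$$g+Q_{f^\star}(s,a)=\min_o\mathbb E\big[r+V_{f^\star}(s')\mid s,a,o\big]\quad\text{for all }s,a.\tag{1}$$

Then $g$ is the minimax average reward.

### 2.2 Online Objective

The regret is $\mathrm{Reg}(T)=Tg-\sum_{t\le T}r_t$. Let $\mathsf R_T(\mathcal F)$ be the minimax expected regret over all realizable games and all history-dependent opponents.

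To cover simultaneous play, the upper bound also lets the learner draw a *private move* $u_t\in[M]$. It affects the outcome, and the opponent does not see it before acting. The learner is then given a finite class $\Pi$ of rules $\pi(\cdot\mid s,a)$ for drawing it. The basic model, used to define $\mathsf R_T$, has $M=|\Pi|=1$.

### 2.3 Function Classes and Complexity

An *$\varepsilon$-system* of size $N$ consists of functions $f_1,\dots,f_N$, features $z_1,\dots,z_N$ and real numbers $b_1,\dots,b_N$ such that

$$b_j+f_j(z_j)\ge b_i+f_j(z_i)+\varepsilon\quad\text{for all }i\ne j.\tag{2}$$

It is a menu of $N$ actions in which each function prefers its own action by $\varepsilon$. The *tropical rank* $\rho_\varepsilon$ is the supremum of the sizes of $\varepsilon$-systems in $\mathcal F$. For a finite matrix and small $\varepsilon$, this is the rank of [14].

A complete binary tree with nodes labeled $(z,v)$ is *shattered* by $\mathcal G\subseteq\mathcal F$ if every root-to-leaf path has a witness $f\in\mathcal G$. The witness must satisfy $f(z)\ge v+\varepsilon$ at right turns and $f(z)\le v-\varepsilon$ at left turns. The *sequential fat-shattering dimension* $d_\varepsilon(\mathcal G)$ is the supremum of the shattered depths [19]. We set $d_\varepsilon(\emptyset)=-1$ and $d_\varepsilon=d_\varepsilon(\mathcal F)$. Note that $d_\varepsilon\le\log_2|\mathcal F|$.

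## 3 Method

The algorithm runs *trials*, each of which tries to earn a target $\gamma$ per round for $n$ rounds. Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Put $\rho=\rho_\varepsilon$, $d=d_\varepsilon$ and

$$\ell=\log(8\rho MT^2/\delta),\qquad L=(d+1)\ell+\log|\Pi|,\qquad \Gamma=\rho ML.$$

A trial of length $n\ge\Gamma$ uses the parameters

$$B=\Big\lceil\sqrt{\tfrac{Mn}{\rho L}}\Big\rceil,\quad Y=20,\quad \eta=\frac1{8YB},\quad \lambda=\frac M{4B},\quad \beta=\frac1{4\rho},\quad J=\lceil2\rho\ell\rceil .$$

Since $B\ge M$, we have $\lambda\le1/4$.

### 3.1 The Candidate Pool

For nonempty $\mathcal G\subseteq\mathcal F$, define a predictor and two correction classes:

$$p_{\mathcal G}(z)=\sup\big\{v\in[0,1]:d_\varepsilon(\{f\in\mathcal G:f(z)\ge v\})=d_\varepsilon(\mathcal G)\big\},$$

$$\mathcal G_z^+=\{f\in\mathcal G:f(z)\ge p_{\mathcal G}(z)+\varepsilon\},\qquad \mathcal G_z^-=\{f\in\mathcal G:f(z)\le p_{\mathcal G}(z)-3\varepsilon\}.$$

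Call $\mathcal G$ *stable* if it is not covered by the correction classes of any $\rho+1$ features, with repetitions allowed.

A *candidate* $k$ consists of a stable class with predictor $p_k$, a rule $\pi_k\in\Pi$ and a weight $\omega(k)>0$. The routine $\mathrm{Insert}(\mathcal G,\pi,\omega)$ does nothing if $\mathcal G$ is empty, and adds a candidate if $\mathcal G$ is stable. Otherwise it calls itself on $2\rho+2$ correction classes that cover $\mathcal G$, each with weight $\omega/(2\rho+2)$. We write $W$ for the total weight and $\mu=\omega/W$.

### 3.2 Dual Fitting

At the start of each block of $B$ rounds, the learner fits shifts $\tau_k$ and an envelope $c:\mathcal Z\to[-1,1]$. Writing $S(z)=\{k:p_k(z)-\tau_k\ge c(z)\}$, it requires

$$p_k(z)-\tau_k\le c(z)+5\varepsilon\quad\text{and}\quad\mu(S(z))\ge2\beta\qquad\text{for all }k,z.\tag{3}$$

Lemmas 6 and 7 show that such a fit exists. It stays frozen during the block.

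### 3.3 Policy Extraction and Validation

In round $t$ the learner picks $a_t\in\arg\max_aQ_c(s_t,a)$. Put $z_t=z(s_t,a_t)$ and $S_t=S(z_t)$, and let $\mu_t$ be the current normalized weights. Let $\bar\pi_t$ be the average of $\pi_k(\cdot\mid s_t,a_t)$ under $\mu_t$ conditioned on $S_t$. The learner draws $u_t$ from $x_t=(1-\lambda)\bar\pi_t+\lambda/M$ and computes

$$y_t=r_t-\gamma+V_c(s_{t+1})-V_c(s_t)+10\varepsilon,\qquad w_t(k)=\frac{\beta\,\mathbf 1\{k\in S_t\}}{\mu_t(S_t)}\cdot\frac{\pi_k(u_t\mid s_t,a_t)}{x_t(u_t)}.$$

It then updates every weight by

$$\omega(k)\leftarrow\frac{\omega(k)}{1-\eta\,w_t(k)\,y_t}.\tag{4}$$

### 3.4 Implementation Used in the Main Theory

**Algorithm 1: Trial$(\gamma,n)$.**

1. Start with an empty pool and call $\mathrm{Insert}(\mathcal F,\pi,1/|\Pi|)$ for each $\pi\in\Pi$.
2. Repeat the following until $n$ rounds have been played.
   - Fit and freeze $(\tau,c)$ satisfying (3).
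   - Play $B$ rounds as in Section 3.3. Let $\mathcal Z_0$ be the set of features of all actions available at the states $s_{t+1}$ reached in these rounds.
   - For each candidate $(\mathcal G,\pi)$, form the $B$ classes $\mathcal G^-_{z_t}$. Also form $\mathcal G_z^+$ for $J$ independent draws of $z$ from the distribution in Lemma 7(iii).
   - Insert each of these classes with rule $\pi$ and weight $\omega/(n(B+J))$, where $\omega$ is the parent's weight at the *start* of the block. The parent stays in the pool.

**Outer loop.** The *deficit* of a trial is its running sum of $\gamma-r_t$. Stage $j=0,1,\dots$ uses the target $\gamma_j=\max\{2-j\sqrt{\Gamma/T},-3\}$ and runs trials of lengths $\lceil\Gamma\rceil,2\lceil\Gamma\rceil,4\lceil\Gamma\rceil,\dots$. Once a trial's deficit exceeds $C_0\sqrt{\Gamma n}+10\varepsilon n$, the trial is aborted and the next stage begins. Here $C_0$ is the absolute constant of Proposition 9.

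## 4 Theory

### 4.1 Main-Text Assumptions

Let $\mathcal H_t$ be the history up to and including $a_t$, together with the learner's randomness so far.

**Assumption 1 (One-sided realizability).** There are $f^\star\in\mathcal F$, $\pi^\star\in\Pi$ and $g\in[-2,2]$ such that, in every round,

$$\sum_u\pi^\star(u\mid s_t,a_t)\,\mathbb E\big[r_t+V_{f^\star}(s_{t+1})\mid\mathcal H_t,u_t=u\big]\ge g+Q_{f^\star}(s_t,a_t).$$

In the basic model this follows from (1), whatever the opponent does.

**Assumption 2 (Reference feature).** All functions in $\mathcal F$ take the same value at some feature $z_0$.

Assumption 2 fixes the additive constant that (1) leaves free. It is used only to show that $d_\varepsilon$ is necessary.

### 4.2 Main Results

**Theorem 1 (General regret guarantee).** *Suppose Assumption 1 holds, $T\ge2$, and $\rho_\varepsilon,d_\varepsilon$ are finite. With probability at least $1-\delta$, the algorithm of Section 3 satisfies*

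$$\mathrm{Reg}(T)\le20\varepsilon T+C\sqrt{\rho_\varepsilon MLT}\,\log T.$$

Misspecification is not amplified. If the true solution of the Bellman equation is uniformly within $\zeta$ of some $Q_f$, the inequality in Assumption 1 holds with $g-2\zeta$. The bound then grows by $2\zeta T$.

**Theorem 2 (Characterization).** *Under Assumption 2, for all $\varepsilon\in(0,1]$ and $T\ge2$,*

$$\frac1{1600}\min\Big\{\varepsilon T,\sqrt{\max\{\rho_\varepsilon-1,d_\varepsilon\}\,T}\Big\}\le\mathsf R_T(\mathcal F)\le20\varepsilon T+C\sqrt{\rho_\varepsilon(d_\varepsilon+1)T}\,\log^{3/2}(2\rho_\varepsilon T).$$

*In particular, $\mathsf R_T(\mathcal F)=o(T)$ if and only if $\rho_\varepsilon$ and $d_\varepsilon$ are finite for every $\varepsilon>0$.*

The lower bound uses offsets and up to $\rho_\varepsilon$ learner actions, or two for the $d_\varepsilon$ term. The opponent needs only two actions.

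**Corollary 3 (Structured classes).**

*(a) If every $f\in\mathcal F$ has the form $\max_{j\le m}(\theta_j+\varphi_j)$, with known functions $\varphi_j$ and $\theta\in[0,1]^m$, then $\mathsf R_T(\mathcal F)=\widetilde O(m\sqrt T)$.*

*(b) If $\mathcal F=[0,1]^m$ with $m\ge4$ even and $T\ge m^4$, then $\mathsf R_T(\mathcal F)=\widetilde\Theta(m\sqrt T)$.*

*(c) Consider an MDP with $M$ actions whose optimality equation has a bias function with values in $[0,1]$. If the bias and some optimal action are constant on each of $m$ known cells, then regret $\widetilde O(m\sqrt{MT})$ is achievable.*

*(d) For some $m$-dimensional linear class, $\mathsf R_T(\mathcal F)\ge T/6400$ for all $T\le e^{\Omega(m)}$.*

In (b) both parameters are $\widetilde O(m)$, so their product in Theorem 2 cannot be replaced by their sum. Part (d) shows that small eluder dimension is not sufficient.

The algorithm of Section 3 is not computationally efficient. For episodic max-plus models a different one is. Consider $K$ episodes of length $H$ from a fixed state $s_1$, with nonnegative rewards that total at most 1 per episode. Partition $[m]$ into nonempty sets $I_1,\dots,I_H$. At step $h$ let

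$$Q_\theta(s,a)=\max_{j\in I_h}\big(\theta_j+\varphi_j(s,a)\big),\qquad V_\theta(s)=\max_aQ_\theta(s,a),$$

with known $\varphi_j(s,a)\in[-1,1]$, and set $V_\theta=0$ at step $H+1$.

**Theorem 4 (Polynomial time).** *Suppose some $\theta^\star\in[0,1]^m$ satisfies $\mathbb E[r_h+V_{\theta^\star}(s_{h+1})\mid\text{history},a_h]\ge Q_{\theta^\star}(s_h,a_h)$ at every step. There is an algorithm, running in time polynomial in $m$, $K$ and the number of actions, whose regret against $KV_{\theta^\star}(s_1)$ is $\widetilde O(\sqrt{m^3HK})$ with probability at least $1-\delta$.*

### 4.3 Proof Sketch

A fixed-point argument either produces the fit (3) or exhibits a system larger than the rank. Whenever the true candidate touches the envelope, its Bellman residual is at most $y_t$. Its reciprocal weight is therefore controlled by a supermartingale, and $W$ stays above $e^{-CL}$. On the other hand, $\log W$ changes by about $\eta\beta y_t$ per round, and the $y_t$ telescope within each block. Comparing the two bounds limits the deficit.

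For the converse, the opponent raises the payoffs of all inferior actions to a common level. This turns an $\varepsilon$-system into an unstructured bandit.

## 5 Conclusion

Against a hidden opponent, tropical rank and sequential fat-shattering dimension decide whether realizability suffices. Our bounds leave a quadratic gap for individual classes, although the upper bound is attained up to logarithms. The exact rate for each class remains open, as does a characterization for MDPs without an opponent. We also do not know whether max-plus classes can be learned efficiently without resets.

## References

[1] Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML, 2021.

[2] A. Appel, V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820.

[3] X. Sun, Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520.

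[4] J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

[5] S. Dong, B. Van Roy, Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

[6] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

[7] C. Zhou, J. Wei. Toward online robust zero-sum Markov games with function approximation. arXiv:2610.26286.

[8] B. Huang, J. Lee, Z. Wang, Z. Yang. Towards general function approximation in zero-sum Markov games. ICLR, 2022.

[9] C. Jin, Q. Liu, T. Yu. The power of exploiter: provable multi-agent RL in large state spaces. ICML, 2022.

[10] D. Ghosh, G. Atia, Y. Wang. Online robust reinforcement learning with general function approximation. arXiv:2512.18957.

[11] Z. Wen, B. Van Roy. Efficient exploration and value function generalization in deterministic systems. NeurIPS, 2013.

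[12] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

[13] W. Fleming, W. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. SIAM J. Control Optim., 2000.

[14] M. Develin, F. Santos, B. Sturmfels. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, 2005.

[15] M. Akian, S. Gaubert, A. Guterman. Tropical polyhedra are equivalent to mean payoff games. Int. J. Algebra Comput., 2012.

[16] X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC, 2024.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[18] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[19] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

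[20] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.

[21] S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT, 2021.

[22] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

## A Appendix Overview

Appendix B proves the structural lemmas and reduces regret to a known target. Appendix C proves Theorem 1, Appendix D proves Theorem 2, and Appendix E proves Corollary 3 and Theorem 4.

The external results used are Brouwer's theorem, the finite minimax theorem, and the inequalities of Pinsker, Azuma–Hoeffding and Ville. Ville's inequality says that a nonnegative supermartingale starting at 1 ever exceeds $x$ with probability at most $1/x$.

## B Structural Lemmas and Reduction

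### B.1 Auxiliary Lemmas

**Lemma 5 (Weighted Turán bound).** *Let $\mu$ be a positive probability vector on a finite set. Suppose each index $k$ has a set $N(k)\ni k$ with $\mu(N(k))<1/(2\rho)$. Then there are $\rho+1$ distinct indices, none of which lies in the set $N(\cdot)$ of another.*

*Proof.* For a nonempty index set $S$ and $k\in S$, let $U(k)=\{l\in S:l\in N(k)\text{ or }k\in N(l)\}$. Then

$$\sum_{k\in S}\mu(k)\mu(U(k))\le2\sum_{k\in S}\mu(k)\mu(N(k))<\mu(S)/\rho .$$

So some $k\in S$ has $\mu(U(k))<1/\rho$. Starting from the full set, select such a $k$, delete $U(k)$, and repeat. The first $\rho$ selections delete mass less than 1, so at least $\rho+1$ selections are made. ∎

**Lemma 6 (Balanced envelope).** *Let $p_1,\dots,p_q:\mathcal Z\to[0,1]$ contain no $e$-system of size $\rho+1$, where $e>0$. Let $\mu$ be a positive probability vector on $[q]$. Then there are $\tau\in[0,1]^q$ and $c:\mathcal Z\to[-1,1]$ such that, for all $k$ and $z$,*

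$$p_k(z)-\tau_k\le c(z)+e,\qquad\mu\{l:p_l(z)-\tau_l\ge c(z)\}\ge\frac1{2\rho}.$$

*Proof.* For $\tau\in[0,1]^q$, define the upper quantile

$$c_\tau(z)=\max_{S:\,\mu(S)\ge1/(2\rho)}\ \min_{l\in S}\big(p_l(z)-\tau_l\big)\in[-1,1].$$

It satisfies the second requirement. By maximality, the indices with $p_l(z)-\tau_l>c_\tau(z)$ have mass less than $1/(2\rho)$.

Put $\Phi_k(\tau)=\sup_z(p_k(z)-c_\tau(z))$. Each $\Phi_k$ is 1-Lipschitz in the sup norm, and $|\Phi_k-\Phi_l|\le1$. Hence $\tau\mapsto\Phi(\tau)-\min_l\Phi_l(\tau)\mathbf 1$ maps $[0,1]^q$ continuously into itself. Take a fixed point $\tau$, and put $c=c_\tau$ and $\nu=\min_l\Phi_l(\tau)$. Then

$$\sup_z\big(p_k(z)-\tau_k-c(z)\big)=\nu\quad\text{for every }k.$$

It remains to show that $\nu\le e$. Otherwise each $k$ has a feature $z_k$ with $p_k(z_k)-\tau_k>c(z_k)+e$. Apply Lemma 5 to $N(k)=\{l:p_l(z_k)-\tau_l>c(z_k)\}$. Any two distinct selected indices $k,l$ satisfy

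$$p_l(z_k)-c(z_k)\le\tau_l<p_l(z_l)-c(z_l)-e.$$

With offsets $-c(z_k)$, the selected indices form an $e$-system of size $\rho+1$. This is a contradiction. ∎

**Lemma 7 (Predictors).** *Let $\mathcal G\subseteq\mathcal F$ be nonempty and $p=p_{\mathcal G}$.*

*(i) Each class $\mathcal G^\pm_z$ has smaller dimension $d_\varepsilon$ than $\mathcal G$.*

*(ii) The predictors of stable classes contain no $5\varepsilon$-system of size $\rho+1$.*

*(iii) Every finite nonempty $\mathcal Z_0\subseteq\mathcal Z$ carries a distribution $\sigma$ with the following property. If $f\in\mathcal G$ and $\max_{z\in\mathcal Z_0}(f(z)-p(z))\ge2\varepsilon$, then $\sigma\{z:f\in\mathcal G_z^+\}\ge1/(2\rho)$.*

*Proof.* (i) The class $\mathcal G_z^+$ is empty or has smaller dimension by the definition of $p$. The class $\{f\in\mathcal G:f(z)\ge p(z)-\varepsilon\}$ has full dimension. If $\mathcal G^-_z$ also did, joining their trees under the root $(z,p(z)-2\varepsilon)$ would give a shattered tree of depth $d_\varepsilon(\mathcal G)+1$.

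(ii) Suppose $(p_j,z_j,b_j)_{j\le\rho+1}$ is such a system. By stability, there are $f_j\in\mathcal F$ with $-3\varepsilon<f_j(z_i)-p_j(z_i)<\varepsilon$ for all $i$. Replacing each $p_j$ by $f_j$ reduces the margin by at most $4\varepsilon$. This gives an $\varepsilon$-system of size $\rho+1$ in $\mathcal F$, a contradiction.

(iii) Let $\mathcal G'$ be the set of functions satisfying the premise, and assume it is nonempty. Its members induce finitely many sets $\{z\in\mathcal Z_0:f\in\mathcal G_z^+\}$. If no suitable $\sigma$ exists, the minimax theorem gives a finitely supported distribution $\mu$ on $\mathcal G'$ with $\mu(\mathcal G_z^+)<1/(2\rho)$ for every $z\in\mathcal Z_0$.

For each $f$ in its support, choose $z_f\in\mathcal Z_0$ with $f(z_f)\ge p(z_f)+2\varepsilon$. Apply Lemma 5 on the support, with $N(f)$ the members of $\mathcal G^+_{z_f}$. This gives $\rho+1$ functions with $f'(z_f)<p(z_f)+\varepsilon$ whenever $f'\ne f$. With offsets $-p(z_f)$, they form an $\varepsilon$-system, a contradiction. ∎

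By (i), Insert terminates. By (ii) and Lemma 6, the fit (3) exists.

### B.2 Reduction to a Known Target

**Lemma 8.** *Let $\Gamma\ge1$, $\zeta\in[0,10]$ and $T\ge2$, and let the rewards and $g$ lie in $[-2,2]$. Suppose a trial procedure has the following property whenever $-3\le\gamma\le g$ and $\Gamma\le n\le2T$: given the past, with probability at least $1-\delta/T$, its deficit never exceeds $C_0\sqrt{\Gamma n}+\zeta n$. Then the outer loop with this threshold has regret at most $2\zeta T+C\sqrt{\Gamma T}\log T$ with probability at least $1-\delta$.*

*Proof.* If $\Gamma\ge T$, the trivial bound $4T$ suffices. Otherwise put $\Delta=\sqrt{\Gamma/T}<1$. At most $T$ trials start, and all have $n\le2T$. So with probability at least $1-\delta$, no trial with $\gamma\le g$ is aborted.

On this event the loop never passes the first index $j^\circ$ with $\gamma_{j^\circ}\le g$. We have $\gamma_{j^\circ}\ge g-\Delta$, and there are at most $6/\Delta$ stages.

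Consider a stage lasting $v$ rounds. Its longest trial has $n\le v+2\Gamma$. Each trial ends within its threshold, except that an aborted trial may exceed it by at most 4. Summing the geometric series, the total deficit of the stage is at most

$$4C_0\sqrt{\Gamma(v+2\Gamma)}+2\zeta(v+2\Gamma)+4\le C_1\big(\sqrt{\Gamma v}+\Gamma\big)+2\zeta v$$

for an absolute constant $C_1$. The regret of stage $j$ is its deficit plus $(g-\gamma_j)v$.

Over all stages, the terms $C_1\Gamma+2\zeta v$ sum to at most $6C_1\Gamma/\Delta+2\zeta T$. The remaining terms of stages $j^\circ-1$ and $j^\circ$ sum to at most $2C_1\sqrt{\Gamma T}+\Delta T$. For $j=j^\circ-1-i$ with $i\ge1$, we have $\gamma_j-g\ge i\Delta$, so the remaining terms are at most

$$C_1\sqrt{\Gamma v}-i\Delta v\le\frac{C_1^2\Gamma}{4i\Delta}.$$

Sum over $i\le6/\Delta$ and use $\Gamma/\Delta=\Delta T=\sqrt{\Gamma T}$. ∎

## C Statistical Verification

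**Proposition 9.** *Suppose Assumption 1 holds, $-3\le\gamma\le g$ and $\Gamma\le n\le2T$. With probability at least $1-\delta/T$, the deficit of Trial$(\gamma,n)$ never exceeds $C_0\sqrt{\Gamma n}+10\varepsilon n$, where $C_0$ is an absolute constant.*

*Proof.* Number the rounds from the start of the trial. Since $V_c\in[-1,2]$, we have $|y_t|\le Y$. Put

$$\kappa_t=\frac{\bar\pi_t(u_t)}{x_t(u_t)}\in[0,2],\qquad X_t=\frac{\lambda}{Mx_t(u_t)}=\frac{2\eta Y}{x_t(u_t)}\in(0,1].$$

Then $\sum_k\mu_t(k)w_t(k)=\beta\kappa_t$ and $\mathbb E[X_t\mid\mathcal H_t]=\lambda$. Also $|\kappa_t-1|\le2\lambda+X_t$, because $\bar\pi_t-x_t=\lambda(\bar\pi_t-1/M)$.

*Step 1: the frozen fit stays balanced.* We show by induction that every $S(z)$ keeps mass at least $\beta$ throughout a block. While this holds, $w_t(k)\le1/x_t(u_t)$, so $|\eta w_t(k)y_t|\le1/2$.

For $|q|\le1/2$ we have $|(1-q)^{-1}-1|\le2|q|$. One update therefore changes the weight vector, in $\ell_1$ norm, by at most

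$$2\eta Y\beta\kappa_tW\le\frac{\beta}{2B}W.$$

The normalized mass of any set then falls by at most $\beta/B$. Each $S(z)$ starts the block with mass at least $2\beta$, which completes the induction. The same estimate shows that $W$ falls by at most half during a block.

*Step 2: an upper bound on $W$.* Use $(1-q)^{-1}\le1+q+2q^2$ and $\sum_k\mu_t(k)w_t(k)^2\le2\beta/x_t(u_t)$. Update (4) changes $\log W$ by at most

$$\eta\beta\kappa_ty_t+\frac{4\eta^2Y^2\beta}{x_t(u_t)}\le\eta\beta\big(y_t+2Y\lambda+3YX_t\big).$$

The insertions after a block add at most $1/n$ times the weight at the block's start. By Step 1 they multiply $W$ by at most $1+2/n$. There are at most $n$ blocks, and initially $W\le1$.

Since $\mathbb E[e^{X_t}\mid\mathcal H_t]\le e^{2\lambda}$, Ville's inequality gives $\sum_tX_t\le2\lambda n+\ell$ except with probability $e^{-\ell}$. Hence, after the insertions of a block ending in round $v$,

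$$\log W\le2+\eta\beta\Big(\sum_{t\le v}y_t+8Y\lambda n+3Y\ell\Big).\tag{5}$$

*Step 3: tracking the truth.* We follow a candidate $k^\star$ whose rule is $\pi^\star$ and whose class contains $f^\star$. The initial insertion creates one. Call a block *accurate* if

$$f^\star(z_t)>p_{k^\star}(z_t)-3\varepsilon\ \text{ in all its rounds},\qquad f^\star(z)<p_{k^\star}(z)+2\varepsilon\ \text{ for all }z\in\mathcal Z_0.$$

After an accurate block, keep $k^\star$. If the first condition fails, an inserted class $\mathcal G^-_{z_t}$ contains $f^\star$. If the second fails, Lemma 7(iii) shows that a sampled class $\mathcal G_z^+$ contains $f^\star$, except with probability $e^{-J/(2\rho)}\le e^{-\ell}$. In either case, move $k^\star$ to a resulting candidate that contains $f^\star$. If sampling fails, keep $k^\star$. The probability that sampling ever fails is at most $ne^{-\ell}$.

Each move, and each split inside Insert, lowers the dimension of the tracked class. That dimension stays nonnegative. So, if sampling never fails, there are at most $d$ inaccurate blocks. Moves and splits together divide the tracked weight by at most $\big(n(B+J)(2\rho+2)\big)^d$. Updates made during inaccurate blocks do not affect the tracked weight, because new candidates inherit from the start of the block.

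*Step 4: a lower bound on $W$.* Define

$$\xi_t=r_t-g+V_{f^\star}(s_{t+1})-Q_{f^\star}(s_t,a_t),$$

so that $|\xi_t|\le Y$. Suppose round $t$ lies in an accurate block and $k^\star\in S_t$. By (3) and the greedy choice of $a_t$,

$$Q_{f^\star}(s_t,a_t)\ge V_c(s_t)+\tau_{k^\star}-3\varepsilon,\qquad V_{f^\star}(s_{t+1})\le V_c(s_{t+1})+\tau_{k^\star}+7\varepsilon.$$

Since $\gamma\le g$, it follows that $\xi_t\le y_t$. Thus $w_t(k^\star)\xi_t\le w_t(k^\star)y_t$ in every round of an accurate block.

The current $k^\star$ is determined by $\mathcal H_t$, so Assumption 1 gives $\mathbb E[w_t(k^\star)\xi_t\mid\mathcal H_t]\ge0$. Fix a set $I$ of at most $d$ block indices. The running product of $1-\eta w_t(k^\star)\xi_t$ over rounds outside these blocks is a nonnegative supermartingale. There are at most $(n+1)^d$ choices of $I$. Except with probability $e^{-\ell}$, all these products stay below $(n+1)^de^\ell$.

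Take $I$ to be the inaccurate blocks. Since $W\ge\omega(k^\star)$, at the end of every block we have

$$\log W\ge-\log|\Pi|-d\log\big(n(n+1)(B+J)(2\rho+2)\big)-\ell\ge-CL.\tag{6}$$

The last step uses $n\le2T$, $B\le2n$ and $J\le3\rho\ell$.

*Step 5: conclusion.* The terms $V_c(s_{t+1})-V_c(s_t)$ telescope to at most 3 per block. An unfinished block adds at most $4B$ to the deficit. Combining (5) and (6), the deficit is always at most

$$32Y\rho B(CL+2)+\frac{2YMn}B+3Y\ell+\frac{3n}B+4B+10\varepsilon n.$$

We have $\rho BL\le2\sqrt{\Gamma n}$, $Mn/B\le\sqrt{\Gamma n}$ and $\ell\le\Gamma\le\sqrt{\Gamma n}$, which gives the stated bound. The total failure probability is at most $(n+2)e^{-\ell}\le\delta/T$. ∎

**Proof of Theorem 1.** Apply Lemma 8 to Proposition 9 with $\zeta=10\varepsilon$. ∎

## D Lower Bounds

An *$(N,D)$-tree with margin $\varepsilon$* is a complete $N$-ary tree of depth $D$ with the following labels. Each internal node has a menu of $N$ actions $(z,b)\in\mathcal Z\times[0,1]$, one for each child. Each leaf has a function $f\in\mathcal F$. At every ancestor of that leaf, the action leading toward the leaf beats all the others by at least $\varepsilon$ under $Q_f$.

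**Lemma 10.** *If such a tree exists with $N\ge2$, $D\ge1$ and $\varepsilon\le1$, then $\mathsf R_T(\mathcal F)\ge\min\{\varepsilon T,\sqrt{NDT}\}/1600$.*

*Proof.* Put $\Delta=\min\{\varepsilon,\sqrt{ND/T}\}/200$ and $n=\lfloor N/(8\Delta^2)\rfloor$. Then $\Delta n\ge N/(16\Delta)\ge25$ and $D(n+1)\ge T$.

*The game.* Draw a uniformly random leaf, with function $f$. The states are pairs $(x,i)$, where $x$ is an ancestor of the leaf and $0\le i\le n$. State $(x,i)$ offers the menu of $x$. Whatever is played, the counter $i$ increases by one. From $(x,n)$, play moves to counter 0 of the next ancestor, or of $x$ itself if $x$ is the last one. Play starts at the root with counter 0.

The opponent has two actions.

- The *tight* action pays $Q_f(s,a)-V_f(s')\in[-2,2]$, where $s'$ is the next state.
- The *lenient* action pays 2 when $i=n$. When $i<n$ it pays $\pm1$, with mean 0 for the action leading toward the leaf and mean $-\Delta$ for the others.

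For $i<n$, the next state has the same menu. The tight payment is then 0 for the correct action and at most $-\varepsilon$ for the others. So the lenient mean is never below the tight payment, and (1) holds with $f^\star=f$ and $g=0$. The opponent always plays leniently.

*One node.* Condition on the history at arrival at $(x,0)$. The correct action $j$ is uniform on $[N]$. Let $n_j$ count the plays of action $j$ in the next $v\le n$ rounds. Write $\mathbb E_j$ for expectation when $j$ is correct, and $\mathbb E_0$ for expectation when all means equal $-\Delta$.

One play of $j$ contributes KL divergence at most $\Delta^2$ between these two laws. By the chain rule and Pinsker's inequality,

$$\mathbb E_jn_j\le\mathbb E_0n_j+v\Delta\sqrt{\mathbb E_0n_j/2}.$$

Averaging over $j$ and using concavity, the expected number of correct plays is at most $v/N+v\Delta\sqrt{v/(2N)}\le3v/4$. These rounds therefore cost at least $\Delta v/4$ in expectation.

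*Summation.* A completed node takes $n+1$ rounds and costs at least $\Delta n/4-2\ge\Delta(n+1)/8$. Since $D(n+1)\ge T$, no node is restarted within the horizon. The expected regret is thus at least $\Delta T/8$. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1 with $M=|\Pi|=1$ and $\delta=1/T$. The failure event contributes at most 4.

For the lower bound, (2) implies $|b_i-b_j|\le1$, so the offsets of a system can be translated into $[0,1]$. A system of size $N\ge2$ is therefore an $(N,1)$-tree.

Next, take a shattered tree of depth $D\ge1$, and let $v_0$ be the common value of the class at $z_0$. Give the node $(z,v)$ the menu $\{(z,1-v),(z_0,1-v_0)\}$. The two action values are $1+f(z)-v$ and 1, so this is a $(2,D)$-tree with margin $\varepsilon$.

Apply Lemma 10 to both trees. If either parameter is infinite, arbitrarily large trees exist, and $\mathsf R_T(\mathcal F)\ge\varepsilon T/1600$. If both are finite at every scale, then $\limsup_T\mathsf R_T(\mathcal F)/T\le20\varepsilon$ for every $\varepsilon$. ∎

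## E Structured Specializations

### E.1 Proof of Corollary 3

(a) Suppose a system has more than $m$ elements. Then two of them, $i\ne k$, use the same maximizing basis function $\varphi_j$ in $f_i(z_i)$ and $f_k(z_k)$. Consequently,

$$f_i(z_i)-f_i(z_k)\le\varphi_j(z_i)-\varphi_j(z_k)\le f_k(z_i)-f_k(z_k).$$

By (2), the left side is at least $b_k-b_i+\varepsilon$ and the right side is at most $b_k-b_i-\varepsilon$. This is impossible, so $\rho_\varepsilon\le m$.

The witnesses of a shattered tree are pairwise at least $2\varepsilon$ apart in sup norm, and so are their parameters. Hence $d_\varepsilon\le m\log_2(1+1/\varepsilon)$. Apply Theorem 1 with $\varepsilon=\delta=1/T$.

(b) The upper bound follows from (a), with $\varphi_j(z)=0$ for $z=j$ and $\varphi_j(z)=-1$ otherwise.

For the lower bound, build a tree of depth $m/2$. Each node offers $m/2$ coordinates that have not yet been selected on its path, with zero offsets. The function at a leaf gives value $1-2h/m$ to the coordinate selected at depth $h=0,\dots,m/2-1$, and value 0 to the rest. This is an $(m/2,m/2)$-tree with margin $2/m$. Lemma 10 gives $\mathsf R_T\ge m\sqrt T/3200$ for $T\ge m^4$.

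(c) Give each state a single public action whose feature is its cell, and treat the MDP's actions as private moves. Take $\mathcal F=[0,1]^m$, and let $\Pi$ be the $M^m$ deterministic rules on cells. The optimality equation gives Assumption 1. Apply Theorem 1 with the bounds from (a).

(d) Let $\mathcal Z$ be a set of $e^{\Omega(m)}$ unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/2$. Random sign vectors provide such a set. The functions $f_v=(1+\langle v,\cdot\rangle)/2$, for $v\in\mathcal Z$, form a $1/4$-system with zero offsets. Apply Lemma 10. ∎

### E.2 Proof of Theorem 4

Assume $K\ge2$. We apply Lemma 8 with episodes as rounds and with

$$g=V_{\theta^\star}(s_1),\qquad\zeta=0,\qquad\ell=\log(4mK^3/\delta),\qquad\Gamma=m^3H\ell^2.$$

It suffices to construct a trial for target $\gamma$ and length $n\in[\Gamma,2K]$.

**The trial.** Each index $j$ keeps a distribution $\mu_j$ on the multiples of $1/n$ in $[-1,1]$, initially uniform. The trial proceeds in *sessions*.

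1. At the start of a session, each $j$ forms a decreasing list of at most $2m+2$ grid points, called *claims*, running from $1$ to $-1$. They are quantiles of $\mu_j$, chosen so that every open gap between consecutive claims has mass at most $1/(2m)$. Set $\theta_j=1$.
2. In each episode, act greedily for $Q_\theta$. Charge the residual $Q_\theta(s_h,a_h)-r_h-V_\theta(s_{h+1})$ to the current claim of an index attaining $Q_\theta(s_h,a_h)$.
3. After the episode, a claim is *refuted* if it has been charged $v$ times with total above $\sqrt{50\ell v}$. Its index then moves to the next claim, if there is one.
4. The session *fails* if now $V_\theta(s_1)<\gamma-H/n$, or if a claim equal to $-1$ was refuted. On failure, each index doubles the mass of the open gap just above its current claim, if there is one, and renormalizes. A new session then begins.

All these steps take polynomial time. For the analysis, assume $\gamma\le g$.

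**A comparator on the grid.** For $j\in I_h$, put $\theta_j^\circ=(\lfloor n\theta_j^\star\rfloor-(H-h))/n$. This lies on the grid because $n\ge H$.

Passing from $\theta^\star$ to $\theta^\circ$ lowers $Q$ at step $h$ by at least $(H-h)/n$. It lowers $V$ at step $h+1$ by at most that amount. So the residuals of $\theta^\circ$ have nonpositive conditional means, and $V_{\theta^\circ}(s_1)\ge\gamma-H/n$.

All residuals lie in $[-5,5]$. Fix an index $j$, a starting episode and a count $v\le n$. Consider the first $v$ steps charged to $j$ from that episode onward. By Azuma–Hoeffding, the $\theta^\circ$-residuals of these steps sum to more than $\sqrt{50\ell v}$ with probability at most $e^{-\ell}$. A union bound excludes all such events except with probability $mn^2e^{-\ell}\le\delta/K$. We work on the remaining event.

**Few sessions fail.** Call $j$ *low* if $\theta_j<\theta_j^\circ$ at the end of the session. We use the following fact.

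(∗) If $j\in I_h$ and no index of $I_{h+1}$ is low, then no claim of $j$ that is at most $\theta^\circ_j$ is refuted in the session. Here $I_{H+1}=\emptyset$.

To see this, note that $\theta$ only decreases during a session. Hence $V_\theta\ge V_{\theta^\circ}$ at step $h+1$ throughout. Whenever such a claim is charged,

$$Q_\theta(s_h,a_h)=\theta_j+\varphi_j(s_h,a_h)\le Q_{\theta^\circ}(s_h,a_h).$$

Its residuals are therefore at most those of $\theta^\circ$, which proves (∗).

Every failed session has a low index. If $V_\theta(s_1)<\gamma-H/n$, there is one in $I_1$. If a claim equal to $-1$ was refuted, (∗) gives one at the next step.

Choose a low index $j$ at the latest step that has one. Its current claim is not its first, so its previous claim was refuted. By (∗), that claim exceeded $\theta_j^\circ$. Thus $\theta_j^\circ$ lies in the gap whose mass is doubled.

Each renormalization divides by at most $1+1/(2m)$. Every failure therefore raises $\sum_j\log\mu_j(\theta_j^\circ)$ by at least $\log2-1/2>1/6$. This sum starts at $-m\log(2n+1)$ and is never positive. Hence at most $6m\log(2n+1)$ sessions fail, and the trial uses $N\le Cm^3\ell$ claims in total.

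**The deficit.** Every episode starts with $V_\theta(s_1)\ge\gamma-H/n$. For the first episode of a session, this holds because $\theta=\mathbf 1\ge\theta^\star$. The residuals of an episode sum to $V_\theta(s_1)$ minus its return.

A claim is charged at most once per episode, so a claim charged $v$ times has total at most $\sqrt{50\ell v}+5$. There are at most $Hn$ charges. By Cauchy–Schwarz, the deficit is always at most

$$H+\sqrt{50\ell NHn}+5N\le C\sqrt{\Gamma n},$$

where we used $n\ge\Gamma$. Lemma 8 now gives regret $O(\sqrt{m^3HK}\,\ell\log K)$. ∎
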